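# POLYNOMIAL OPTIMIZATION: UNCOMPUTABILITY OF THE STABLE OPTIMAL VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stable optimal value of a polynomial program is the limit, as $\delta\to0$, of the worst optimal value obtained by adding to its uncertain constraints polynomials of arbitrary degree and of norm at most $\delta$. The other constraints, which define a compact semialgebraic set, are kept exact. For every norm that controls second derivatives, we show that this value can be computed exactly if at most one equation is uncertain, whereas with two uncertain equations no algorithm can approximate it within any fixed error. The negative result holds for one fixed system in 19 variables, consisting of a linear and a quadratic equation on a union of polytopes. Only the objective function varies. When bounds on the variables are the only exact constraints, the same negative result holds for a fixed system of 11 quadratic equations in 24 variables, and for every norm that controls first derivatives.

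**Key words:** *polynomial global optimization, robust approach, equality constraints, stable optimal value, undecidability.*

**Mathematics Subject Classification:** *90C26, 90C31, 90C60, 03D35, 14P10, 55S36*

## 1 Introduction

The balance equations and design relations that occur in engineering models are seldom known exactly, and a solution that disappears under an arbitrarily small change of these relations is of little use. Consider the polynomial program

$$\min\{f(x)\mid x\in X,\ g_k(x)\ge0\ (k=1,\dots,m),\ h_l(x)=0\ (l=1,\dots,s)\}.\tag{P}$$

Here $X$ is a compact semialgebraic subset of a box $[a,b]\subset\mathbb R^n$, and all data are rational. The set $X$ collects the *exact* constraints, such as bounds and logical alternatives, while the $g_k$ and $h_l$ are *uncertain*. The quantity of practical interest is the best objective value that survives all small perturbations of the uncertain constraints. We call it the *stable optimal value*.

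For inequality constraints this question was taken up by Tuy [15]. He showed that relaxing the constraints by a small tolerance can produce a badly wrong answer, and he gave a finite algorithm whose output is compared instead with the points satisfying $g_k\ge\varepsilon$. An equation cannot be tightened in this way. In [15, Section 7] each nonlinear equation is therefore replaced by a band $|h_l|\le\delta$, which is again a relaxation. This leaves open whether any algorithm can carry the robust approach over to equations. Regularity conditions such as Robinson's [14] guarantee stability, but they are only sufficient.

The closest earlier work concerns *continuous* perturbations measured in the *supremum norm*. Franek and Krčál [8] showed that, for piecewise linear data and a given perturbation level, robust solvability of $s$ equations amounts to an extension problem for maps into the sphere $S^{s-1}$. Franek, Krčál and Wagner [9] applied this to optimization. By a theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [4], the problem is undecidable for odd $s\ge3$ on suitable domains. Thus, for three equations and a free choice of $X$, uncomputability is essentially contained in [8]. In the same model, however, the problem is decidable in each of the following cases:

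- $s=2$, or more generally $s$ is even [8], [16];
- the domain has dimension at most $2s-3$ [8];
- the domain is a box, since extendability then means being null-homotopic, which is decidable by [6].

A small change in the coefficients of a polynomial also changes its derivatives only slightly. We show that for perturbations of this kind all three decidability results fail. We also determine the exact number of equations at which computability of (P) is lost: the stable optimal value is computable for $s\le1$ and cannot be approximated for $s=2$. The degree of the perturbation is not bounded in advance. For a prescribed degree everything is decidable by Tarski's theorem.

The source of undecidability is the construction of [4]. The main new ingredient is a system of two equations in which a bound on second derivatives forces every perturbation that destroys the solutions to produce a map into $S^2$. The values of two equations can only produce maps into $S^1$. This system can be viewed as a nonconvex relative of the smooth selection problems of Fefferman, Israel and Luli [5]. For equations on a box we combine [4] with the classical Lyapunov–Schmidt reduction. Undecidable problems about vector bundles were used earlier, for a different purpose, by Manin and Weinberger [12].

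Section 2 defines the stable optimal value and states the results. Section 3 treats at most one equation. Section 4 turns Diophantine equations into topological problems and those into objective functions. Sections 5 and 6 construct the two fixed systems. Section 7 gives extensions, including one to quadratic programs with a linear objective.

## 2 Stable Optimal Value

A *perturbation* of (P) is a tuple $p=(q_1,\dots,q_m;p_1,\dots,p_s)$ of continuous functions on $[a,b]$. We write $\operatorname{val}(p)$ for the optimal value of (P) with $g_k+q_k$ and $h_l+p_l$ in place of $g_k$ and $h_l$. It equals $+\infty$ if that problem is infeasible. The norm of a tuple is the largest norm of its entries.

Let $|q|_r$ be the largest absolute value on $[a,b]$ of the partial derivatives of $q$ of order at most $r$. A norm $\|\cdot\|$ on the space of all real polynomials is *of order $r$* if $|q|_r\le c\|q\|$ for some constant $c$. For instance, the coefficient norm $\sum_\alpha|q_\alpha|R^{|\alpha|}$ with $R>\max_j\max(|a_j|,|b_j|)$ is of every order. Given a norm, define

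$$v(\delta)=\sup\{\operatorname{val}(p)\mid p\text{ polynomial},\ \|p\|\le\delta\},\qquad v^*=\lim_{\delta\downarrow0}v(\delta).\tag{1}$$

We call $v^*$ the *stable optimal value*. The underlying idea of stability goes back to Fort's essential fixed points [7].

**Example 1.** Minimize $x_1$ over $[-1,2]\times[0,1]$ subject to $h(x)=x_1^2(x_1-1)=0$. No feasible point is isolated, so the essential optimal value in the sense of [15] is $0$. The optimal value under the constraint $|h|\le\delta$ also tends to $0$. But for every $\varepsilon>0$ the equation $h-\varepsilon=0$ has no solution with $x_1\le1$, while the simple root $x_1=1$ survives small perturbations. Hence $v^*=1$.

**Theorem 1.** *If $s\le1$, then $v^*$ is the same for all norms of order $0$. It is either $+\infty$ or a real algebraic number, and it can be computed exactly from the data of* (P).

To state the negative results, call a fixed system of constraints *universal of order $r$* if there are a number $\delta_0>0$ and an algorithm assigning to each Diophantine equation $D$ a rational polynomial objective $f_D$, with the following properties.

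**(a)** Every $C^r$ perturbation with $|p|_r\le\delta_0$ leaves the system feasible.

**(b)** If $D$ has no integer solution, then $\operatorname{val}(p)\le0$ for every such perturbation.

**(c)** If $D$ has an integer solution, then there are polynomial perturbations of one fixed degree (depending on $D$), with arbitrarily small coefficients, such that $\operatorname{val}(p)\ge1$.

**Theorem 2.** *There is a system that is universal of order $2$ in which $n=19$, $X$ is a union of eleven polytopes, $m=0$ and $s=2$. One equation is linear and the other is quadratic.*

**Theorem 3.** *There is a system that is universal of order $1$ in which $n=24$, $X=[a,b]$, $m=0$ and $s=11$. All its equations are quadratic.*

**Corollary 1.** *Fix a system that is universal of order $r$ and any norm of order $r$. Then $v^*$ is finite for every objective, and the following hold.*

(i) *No algorithm, given the objective, approximates $v^*$ within a fixed additive error. The same holds for $v(\delta)$, for each sufficiently small $\delta>0$.*

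(ii) *No procedure halts on exactly those objectives for which $v^*\le0$.*

(iii) *The degree of the perturbations in* (c) *cannot be bounded by a computable function of $f_D$.*

*Proof.* For all small $\delta$, the numbers $v(\delta)$ and $v^*$ are finite by (a). For the objective $f_D$ they are at most $0$ in case (b) and at least $1$ in case (c). Scaling $f_D$ makes this gap as large as we wish. By Matiyasevich's theorem [13], solvability of $D$ is undecidable, so the unsolvable equations are not recursively enumerable. This gives (i) and (ii). Once a degree bound is given, the conclusion of (c) is a first-order sentence over $\mathbb R$ and hence decidable. It fails in case (b), so a computable bound would decide solvability of $D$. □

Part (ii) means that no mechanically checkable family of regularity conditions can certify all true upper bounds on $v^*$.

## 3 At Most One Equation

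We use the standard facts on semialgebraic sets in [2], [3], namely Tarski's decision procedure, cylindrical decomposition and triangulation. Put

$$\Omega_\gamma=\{x\in X\mid f(x)<\gamma,\ g_k(x)>0\ (k=1,\dots,m)\}.$$

For $s=0$, call the level $\gamma$ *safe* if $\Omega_\gamma\neq\emptyset$. For $s=1$, call it *safe* if $h=h_1$ takes both a positive and a negative value on one connected component of $\Omega_\gamma$. Every level above a safe level is safe.

**Proposition 1.** *If $s\le1$ and the norm is of order $0$, then $v^*$ is the infimum of the safe levels.*

*Proof.* Let $\gamma$ be safe and $s=1$. Some path in $\Omega_\gamma$ joins a point where $h>0$ to a point where $h<0$. The $g_k$ are bounded away from zero on this path. Hence every sufficiently small perturbation has a feasible point on it, and $v^*\le\gamma$. For $s=0$, use a single point of $\Omega_\gamma$ instead of a path.

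Now let $\gamma$ be unsafe, and take $\gamma'<\gamma$ and $\delta>0$. Choose a constant $\varepsilon>0$ of norm at most $\delta$, and put $q_k=-\varepsilon$ for all $k$. The set

$$Y=\{x\in X\mid f(x)\le\gamma',\ g_k(x)\ge\varepsilon\ (k=1,\dots,m)\}$$

is a compact subset of $\Omega_\gamma$. If $s=0$, it is empty. If $s=1$, then, as $\Omega_\gamma$ has finitely many components, there is a locally constant $\sigma:\Omega_\gamma\to\{\pm1\}$ with $\sigma h\ge0$. By the Weierstrass theorem some polynomial $p_1$ satisfies $\sigma p_1>0$ on $Y$, and after scaling $\|p_1\|\le\delta$. Then $h+p_1$ has no zero in $Y$. In both cases $v(\delta)\ge\gamma'$, so $v^*\ge\gamma$. □

*Proof of Theorem 1.* It remains to compute the infimum. For $s=0$ this is done by quantifier elimination. For $s=1$, compute a cylindrical decomposition of $\mathbb R^{1+n}$, with first coordinate $t$, adapted to the sign of $h$ and to the set

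$$\{(t,x)\mid x\in X,\ t=f(x),\ g_k(x)>0\ (k=1,\dots,m)\}.$$

For cells $G,G'$ contained in this set, let $\tau(G,G')$ be the infimum of $t$ over $(G\cap\overline{G'})\cup(\overline G\cap G')$. It is $+\infty$ or a computable algebraic number.

By cylindricity, each $G\cap\{t<\gamma\}$ is empty or connected. One of two such truncated cells meets the closure of the other exactly when $\tau(G,G')<\gamma$. So $\gamma$ is safe if and only if there is a chain of cells $G_0,\dots,G_N$ with $h>0$ on $G_0$, $h<0$ on $G_N$, and all $\tau(G_j,G_{j+1})<\gamma$. Thus $v^*$ is the minimum of $\max_j\tau(G_j,G_{j+1})$ over finitely many chains. □

**Remark 1.** For $s=0$, $v^*$ is the limit of the values $\inf\{f(x)\mid x\in X,\ g_k(x)\ge\varepsilon\ \forall k\}$ used in [15]. For $s=1$, a path plays the role of the robust incumbent.

## 4 Topological Reformulation

From now on all maps are continuous, and semialgebraic sets and maps are given by formulas with rational coefficients. Suppose that such an object is known to exist with a property expressible in the first-order theory of $\mathbb R$. Then it can be *found by search*: enumerate all formulas and test each by Tarski's procedure. Triangulations are covered by this principle, because the triangulation theorem holds over the real algebraic numbers.

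### 4.1 Diophantine Equations and Spheres

The construction in this subsection is that of [4], written semialgebraically.

Every Diophantine equation $D$ can be converted into an equivalent system

$$\sum_{j<l}c_{kjl}\,\nu_j\nu_l=d_k\qquad(k=1,\dots,M)\tag{2}$$

with integer coefficients and integer unknowns $\nu_j$. First introduce unknowns for products, so that all equations are at most quadratic. Then add unknowns $\nu_0,\nu_0'$ with $\nu_0\nu_0'=1$, and for each old unknown a copy $\nu_j'$ with $\nu_0\nu_j-\nu_0\nu_j'=0$. Replace squares $\nu_j^2$ by $\nu_j\nu_j'$ and linear terms $\nu_j$ by $\nu_0\nu_j$. The resulting system is invariant under changing all signs, so if it is solvable, it is solvable with $\nu_0=1$.

Recall that the Whitehead product $[\cdot,\cdot]:\pi_2\times\pi_2\to\pi_3$ is bilinear and natural. If $\iota$ is the identity of $S^2$, then $\omega=[\iota,\iota]$ is twice a generator of $\pi_3(S^2)\cong\mathbb Z$ (see [17]).

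Let $V$ be a wedge of 2-spheres, one for each unknown in (2), with inclusions $\iota_j$. Let $K_1,\dots,K_M$ be disjoint translates of the closed unit ball in $\mathbb R^4$, with boundary spheres $A_k$, and put $A=\bigcup_kA_k$. Let $\alpha:A\to V$ be a semialgebraic map whose restriction to $A_k$ represents $\sum_{j<l}c_{kjl}[\iota_j,\iota_l]$. Such a map is obtained explicitly from one fixed semialgebraic Whitehead map $S^3\to S^2\vee S^2$, using reflections and pinch maps. Define

$$C=\{((1-t)y,\ t\alpha(y),\ t)\mid y\in A,\ 0\le t\le1\}\ \cup\ (\{0\}\times V\times\{1\}).\tag{3}$$

This is the mapping cylinder of $\alpha$, and we identify $A$ with its end $t=0$. Let $K$ be the union of $C$ and the balls $K_k\times\{0\}\times\{0\}$. Since $\dim K=4$, there is a semialgebraic embedding of $K$ in $[-1,1]^9$: triangulate $K$ and place the vertices in general position. We find one by search and regard $A\subset C\subset K$ as subsets of $[-1,1]^9$.

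**Lemma 1.** *The equation $D$ is solvable if and only if some map $C\to S^2$ has class $d_k\omega$ on $A_k$ for every $k$. In that case every map $A\to S^2$ with these classes extends to $C$.*

*Proof.* The cylinder $C$ deformation retracts onto $V$. So maps $C\to S^2$ are classified up to homotopy by their degrees $\nu_j$ on the spheres of $V$, and these degrees are arbitrary. By bilinearity and naturality, the class on $A_k$ is $(\sum_{j<l}c_{kjl}\nu_j\nu_l)\,\omega$. Since $\omega$ has infinite order, the stated condition is (2). The last assertion is the homotopy extension property. □

### 4.2 Choice of the Objective

**Lemma 2.** *Let $B$ be a compact semialgebraic set with closed semialgebraic subsets $\Gamma,B_1,\dots,B_N$. One can compute a rational polynomial $f$ such that $f<0$ on $\Gamma$, and such that the set $B^f=\{w\in B\mid f(w)\le1\}$ admits a map $r:B^f\to\Gamma$ with*

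$$|r(w)-w|<\tfrac12\ \ (w\in B^f),\qquad r(B^f\cap B_j)\subset B_j\ \ (j=1,\dots,N).$$

*Proof.* Triangulate $B$ so that $\Gamma$ and the $B_j$ are subcomplexes. After a barycentric subdivision, every simplex whose vertices lie in $\Gamma$ belongs to $\Gamma$. Let $U$ be the open set of points having a positive barycentric coordinate at some vertex of $\Gamma$. Define $r:U\to\Gamma$ by deleting the coordinates at vertices outside $\Gamma$ and renormalizing.

This semialgebraic map fixes $\Gamma$ and keeps each point in every closed simplex containing it. Hence it preserves each $B_j$. Shrink $U$ so that $|r(w)-w|<\frac12$ on it. By the Weierstrass theorem there is a rational polynomial $f$ with $f<0$ on $\Gamma$ and $f>1$ on $B\setminus U$. So a suitable pair $(f,r)$ exists with $r$ semialgebraic, and it can be found by search. □

## 5 Two Equations

Let $\Delta=\{\varphi\in\mathbb R^4_+\mid\sum_j\varphi_j=1\}$. Its boundary $\partial\Delta$, where some coordinate vanishes, is a 2-sphere. Put $B=[-1,1]^9\times\Delta$. The variables are

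$$w=(x,\varphi)\in[-1,1]^9\times[0,1]^4,\qquad u\in[0,1]^4,\qquad z=(z_1,z_2)\in[-5,5]^2.$$

Let $e^1,\dots,e^4$ be the unit vectors of $\mathbb R^4$, and let $\bar e=\frac14\sum_je^j$. The set $X$ consists of the points with $w\in B$ that satisfy at least one of the following conditions, for some $t\in[0,1]$ and $j\in\{1,\dots,4\}$:

$$\begin{array}{lll}
\text{(X1)}&u=0,&z_2\le0;\\
\text{(X2)}&u=\bar e,&z_2\ge0;\\
\text{(X3)}&u=t\bar e,&z_2=0,\ \ z_1\ge0;\\
\text{(X4)}&u=te^j,&z_1+|z_2|\le0;\\
\text{(X5)}&u=te^j,&z_2\le0,\ \ \varphi_j=0.
\end{array}$$

Thus $X$ is a union of $3+4+4=11$ polytopes. The two uncertain equations are

$$16u_1u_2-z_1=0,\qquad -z_2=0.\tag{4}$$

In the complex notation $z=z_1+iz_2$, $p=p_1+ip_2$, the perturbed system reads

$$z=Q(u)+p(w,u,z),\qquad Q(u)=16u_1u_2.\tag{5}$$

Note that $Q(t\bar e)=t^2$ and $Q(te^j)=0$.

For $\Gamma\subset B$, a *solution over $\Gamma$* is a solution of (5) in $X$ with $w\in\Gamma$. A map $\psi:\Gamma\to\partial\Delta$ is *admissible* if $\psi_j(x,\varphi)=0$ whenever $\varphi_j=0$. The next two propositions show that small perturbations can remove all solutions over a compact set exactly when that set has an admissible map.

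### 5.1 From a Perturbation to a Map

**Proposition 2.** *There is $\delta_0>0$ with the following property. If $p$ is of class $C^2$, $|p|_2\le\delta_0$, and* (5) *has no solution over $\Gamma\subset B$, then $\Gamma$ has an admissible map.*

*Proof.* Let $T=\{u\ge0\mid\sum_ju_j\le1\}$. On $T$ we have $0\le Q\le4$. For small $\delta_0$, the right side of (5) is therefore a contraction of $[-5,5]^2$ into its interior. Denote its fixed point by

$$Z(w,u)=Q(u)+\zeta(w,u)\qquad(w\in B,\ u\in T).$$

By the implicit function theorem, $Z$ is of class $C^2$, with derivatives up to order two bounded by an absolute constant. Since $\zeta=p(w,u,Z)$, the chain rule shows that the second derivatives of $\zeta$ are $O(\delta_0)$. Put

$$\lambda_j=\frac{\partial\zeta}{\partial u_j}(w,0),\qquad\bar\lambda=\frac14\sum_j\lambda_j,\qquad\xi_j=\operatorname{Im}(\lambda_j-\bar\lambda),$$

and let $L(u)=\zeta(w,0)+\sum_j\lambda_ju_j$. The $\xi_j$ are continuous functions of $w$ with sum zero. By Taylor's formula we can fix $\delta_0$, independently of $\Gamma$, so that

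$$|\zeta(w,u)-L(u)|\le t^2/16\qquad\text{for }u\in\{t\bar e,te^1,\dots,te^4\},\ \ 0\le t\le1.\tag{6}$$

Fix $w\in\Gamma$ and omit it from the notation. By hypothesis, $(u,Z(u))$ never satisfies any of (X1)–(X5).

By (X1) and (X2), $\operatorname{Im}Z(0)>0>\operatorname{Im}Z(\bar e)$. Hence $Z(t\bar e)$ is real for some $t\in(0,1)$, and by (X3) it is negative. For this $t$, the number $\zeta(t\bar e)$ is real and less than $-t^2$. Then (6) gives

$$|\operatorname{Im}L(t\bar e)|\le\tfrac1{16}t^2,\qquad\operatorname{Re}L(t\bar e)<-\tfrac{15}{16}t^2.$$

We have $L(te^j)-L(t\bar e)=t(\lambda_j-\bar\lambda)$ and $Z(te^j)=\zeta(te^j)$. Using (6) again,

$$|\operatorname{Im}Z(te^j)-t\xi_j|\le\tfrac18t^2\qquad(j=1,\dots,4).\tag{7}$$

Since $L(t\bar e)$ is the average of the four numbers $L(te^j)$, some index $k$ satisfies $\operatorname{Re}L(te^k)<-\frac{15}{16}t^2$. Hence $\operatorname{Re}Z(te^k)<-\frac78t^2$. By (X4), $|\operatorname{Im}Z(te^k)|>\frac78t^2$, and (7) yields $|\xi_k|>\frac34t$. As the four numbers $\xi_j$ have sum zero,

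$$\mu:=\max_j(-\xi_j)\ge\tfrac13|\xi_k|>\tfrac14t.$$

If $\varphi_j=0$, then $\operatorname{Im}Z(te^j)>0$ by (X5), and (7) gives $-\xi_j<t/8<\mu/2$.

We have shown that on $\Gamma$ the continuous function $\mu$ is positive, and that $-\xi_j<\mu/2$ wherever $\varphi_j=0$. Neither statement involves $t$. Writing $c^+=\max(c,0)$, define

$$\psi_j=\frac{(-\xi_j-\mu/2)^+}{\sum_l(-\xi_l-\mu/2)^+}.$$

The denominator is at least $\mu/2$. At each point some $\xi_j$ is nonnegative, so some $\psi_j$ vanishes. Hence $\psi$ is a continuous map $\Gamma\to\partial\Delta$, and it is admissible. □

### 5.2 From a Map to a Perturbation

**Proposition 3.** *If a compact set $\Gamma\subset B$ has an admissible map, then there are polynomials $\lambda_1(w),\dots,\lambda_4(w)$ with complex coefficients such that, for every $\varepsilon\in(0,\frac12]$, the perturbation*

$$p=i\varepsilon^3+\varepsilon\sum_j\lambda_j(w)u_j\tag{8}$$

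*has no solution over $\Gamma$.*

*Proof.* Let $\psi$ be admissible. At each point some $\psi_j$ vanishes, so we can define continuous functions on $\Gamma$ by

$$\chi_j=\frac{(\frac18-\psi_j)^+}{\sum_l(\frac18-\psi_l)^+},\qquad\lambda_j^0=(1-8\chi_j)+i(19-80\psi_j).$$

The average of the $\lambda_j^0$ is $-1-i$. Where $\psi_j\ge\frac18$ we have $\operatorname{Re}\lambda_j^0=1$. Where $\psi_j\le\frac18$ we have $\operatorname{Im}\lambda_j^0\ge9$ and $|\operatorname{Re}\lambda_j^0|\le7$.

Choose polynomials $\lambda_j$ within $\frac14$ of $\lambda_j^0$ on $\Gamma$, and let $\bar\lambda$ be their average. On $\Gamma$ we then have $\operatorname{Re}\bar\lambda\le-\frac34$, $\operatorname{Im}\bar\lambda\le-\frac34$, and

$$\operatorname{Re}\lambda_j>0\ \text{ if }\psi_j\ge\tfrac18,\qquad\operatorname{Im}\lambda_j>|\operatorname{Re}\lambda_j|\ \text{ if }\psi_j\le\tfrac18.\tag{9}$$

We check that for $w\in\Gamma$ the point $z=Q(u)+p$ violates each of the five conditions.

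(X1) Here $z_2=\varepsilon^3>0$.

(X2) Here $z_2\le\varepsilon^3-\frac34\varepsilon<0$.

(X3) If $z_2=0$, then $t=\varepsilon^2/|\operatorname{Im}\bar\lambda|$, so $0<t\le\frac43\varepsilon^2\le\frac23\varepsilon$. Hence $z_1=t(t+\varepsilon\operatorname{Re}\bar\lambda)<0$.

(X4) Here $z=i\varepsilon^3+\varepsilon t\lambda_j$. By (9), either $z_1>0$ or $z_2>|z_1|$.

(X5) Admissibility gives $\psi_j=0$, so $z_2>0$ by (9). □

*Proof of Theorem 2.* Take $\delta_0$ from Proposition 2. We first observe the following. If $\psi$ is admissible and $\varphi\in\partial\Delta$, then $\varphi$ and $\psi(x,\varphi)$ have a common zero coordinate, so the segment between them lies in $\partial\Delta$. Hence, on the part of $\Gamma$ where $\varphi\in\partial\Delta$, an admissible map is homotopic to $\varphi$.

In particular $\{0\}\times\Delta$ has no admissible map, because the identity of $\partial\Delta$ is not null-homotopic. Proposition 2 now gives (a).

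Given $D$, construct $A\subset C$ as in Section 4.1, and construct in the same way a semialgebraic map $\varphi^0:A\to\partial\Delta$ of class $d_k\omega$ on each $A_k$. Extend $\varphi^0$ to the cylinder (3) by the formula $(1-t)\varphi^0(y)+t\bar e$, with the value $\bar e$ on $V$. Then $\varphi^0(x)\in\partial\Delta$ exactly when $x\in A$. Apply Lemma 2 to

$$\Gamma=\{(x,\varphi^0(x))\mid x\in C\},\qquad B_j=\{w\in B\mid\varphi_j=0\},$$

and let $f_D=f(w)$ be the resulting polynomial.

Suppose $D$ is unsolvable. By the observation above, an admissible map on $\Gamma$ would have class $d_k\omega$ on each $A_k$, contrary to Lemma 1. By Proposition 2, every perturbation with $|p|_2\le\delta_0$ has a solution over $\Gamma$, where $f<0$. This is (b).

Suppose $D$ is solvable. By Lemma 1 there is a map $\psi:\Gamma\to\partial\Delta$ that equals $\varphi$ wherever $\varphi\in\partial\Delta$, and such a map is admissible. Since $r$ preserves each $B_j$, the map $\psi\circ r$ is admissible on $B^f$. By Proposition 3, the perturbations (8) leave no feasible point with $f\le1$. Their degree is independent of $\varepsilon$ and their coefficients tend to zero with $\varepsilon$. This is (c). □

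**Remark 2.** The stability of (4) cannot be detected in the supremum norm. Put $p=i\varepsilon^3$ for $u=te^j$, and $p=i\varepsilon^3-\varepsilon(1+i)t$ for $u=t\bar e$. Extend $p$ continuously to the box with $|p|_0=O(\varepsilon)$. The five checks above show that (5) then has no solution at all, and by compactness the same holds for a close polynomial approximation of $p$. What excludes such perturbations in Theorem 2 is (6), which ties the diagonal to the four axes.

## 6 Equations on a Box

We now remove all exact constraints except bounds. Identify $\mathbb R^{10}$ with $\Lambda^2\mathbb R^5$. For $\theta\in\mathbb R^5$ let $J_\theta y=*(\theta\wedge y)$, where $*$ is the Hodge star. The system is

$$|\theta|^2-1=0,\qquad y-J_\theta y=0,\tag{10}$$

in the variables $x\in[-1,1]^9$, $\theta\in[-2,2]^5$, $y\in[-1,1]^{10}$. The variable $x$ enters only through the objective and the perturbations. We write a perturbation as $(p_0,p')$, with $p'$ taking values in $\mathbb R^{10}$.

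For $|\theta|=1$, the operator $J_\theta$ vanishes on $\theta\wedge\mathbb R^5$ and acts on $\Lambda^2(\theta^\perp)$ as the Hodge star of the 4-space $\theta^\perp$. It is therefore symmetric, with eigenvalues $1,-1,0$ of multiplicities $3,3,4$. In particular, $\|J_\theta\|=|\theta|$ for all $\theta$.

The eigenspaces $E_\theta=\ker(I-J_\theta)$, $\theta\in S^4$, form the bundle of self-dual 2-forms on $S^4$. Its unit sphere bundle is the twistor fibration $S^2\to\mathbb{CP}^3\to S^4$ [1]. Since $\pi_3(\mathbb{CP}^3)=\pi_4(\mathbb{CP}^3)=0$, the exact homotopy sequence [10] shows that the boundary map $\partial:\pi_4(S^4)\to\pi_3(S^2)$ is an isomorphism. Let $\kappa\in\pi_4(S^4)=\mathbb Z$ be the integer with $\partial\kappa=\omega$.

Given $D$, construct a semialgebraic map $\theta^0:K\to S^4$ that is constant on $C$ and has degree $\kappa d_k$ on each $K_k/A_k$.

**Lemma 3.** *The equation $D$ is solvable if and only if there is a nowhere vanishing map $\sigma^0:K\to\mathbb R^{10}$ with $\sigma^0(x)\in E_{\theta^0(x)}$ for all $x$.*

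*Proof.* After normalization, $\sigma^0$ is a lift of $\theta^0$ to $\mathbb{CP}^3$. Over $C$, a lift is simply a map into the fixed fibre $S^2$.

Over the ball $K_k$ the pulled-back bundle is trivial, so lifts exist. By the definition of $\partial$, their restrictions to $A_k$ have class $\partial(\kappa d_k)=d_k\omega$. Conversely, by homotopy extension in a trivialization, every map $A_k\to S^2$ of this class extends to a lift over $K_k$. The claim now follows from Lemma 1. □

**Proposition 4.** *There is $\delta_0>0$ such that every $C^1$ perturbation with $|p|_1\le\delta_0$ determines a map $\sigma:[-1,1]^9\times S^4\to\mathbb R^{10}$, with $\sigma(x,\theta)\in E_\theta$, having the following property. Whenever $\sigma(x,\theta)=0$, the perturbed system* (10) *has a solution $(x,\rho\theta,y)$ with $|\rho-1|\le\frac18$.*

*Proof.* Fix $x$ and $\theta\in S^4$, and let $\Pi$ be the orthogonal projection onto $E_\theta$. For $\rho\in\mathbb R$ and $y\in E_\theta^\perp$, consider the equations

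$$\rho^2-1+p_0(x,\rho\theta,y)=0,\qquad y-\rho J_\theta y+(I-\Pi)p'(x,\rho\theta,y)=0.\tag{11}$$

In the unknown $\eta=(\rho-1,y)\in\mathbb R\times E_\theta^\perp$ they take the form $\Lambda\eta+N(\eta)+P(\eta)=0$. Here

$$\Lambda\eta=(2(\rho-1),\ y-J_\theta y),\qquad N(\eta)=(\rho-1)\,(\rho-1,\ -J_\theta y),$$

and $P$ collects the perturbation terms. The operator $\Lambda$ is symmetric with eigenvalues $1$ and $2$, so $\|\Lambda^{-1}\|\le1$.

On the ball $|\eta|\le\frac18$, the map $N$ is bounded by $\frac1{64}$ and has Lipschitz constant at most $\frac14$. For an absolute $\delta_0$, the map $P$ is bounded by $\frac1{16}$ and has Lipschitz constant at most $\frac14$. Hence $-\Lambda^{-1}(N+P)$ is a contraction of this ball into itself. Its fixed point solves (11) and depends continuously on $(x,\theta)$.

Put $\sigma(x,\theta)=\Pi\,p'(x,\rho\theta,y)$, evaluated at this fixed point. Together with (11), the equation $\sigma=0$ is exactly the perturbed system. □

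*Proof of Theorem 3.* The twistor fibration has no section, because $\partial\ne0$. So $\sigma(0,\cdot)$ must vanish somewhere, and Proposition 4 gives (a).

Given $D$, let $f_D=f(x,\theta)$ be obtained from Lemma 2 with $B=[-1,1]^9\times[-2,2]^5$, no sets $B_j$, and

$$\Gamma=\{(x,\rho\,\theta^0(x))\mid x\in K,\ \tfrac12\le\rho\le\tfrac32\}.$$

If $D$ is unsolvable, then by Lemma 3 the map $x\mapsto\sigma(x,\theta^0(x))$ vanishes somewhere on $K$. Proposition 4 gives a solution whose first two components lie in $\Gamma$, where $f<0$. This is (b).

Let $D$ be solvable, and take $\sigma^0$ from Lemma 3. Let $Y$ be the compact set of points $w=(x,\theta)\in B^f$ with $|\theta|=1$. For $w\in Y$ write $r(w)=(x',\rho\theta')$, where $\theta'=\theta^0(x')$, and put $\beta(w)=\sigma^0(x')$. From $|\rho\theta'-\theta|<\frac12$ we get $|\rho-1|<\frac12$, and hence $|\theta'-\theta|<1$. Since $J_{\theta'}\beta=\beta$,

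$$\langle J_\theta\beta,\beta\rangle\ge(1-|\theta-\theta'|)\,|\beta|^2>0.$$

By the Weierstrass theorem we may replace $\beta$ by a polynomial map that still satisfies $\langle J_\theta\beta,\beta\rangle>0$ on $Y$. The range of $I-J_\theta$ is $E_\theta^\perp$, and on this subspace $J_\theta$ is negative semidefinite. So $\beta(w)$ is not in that range.

Take $p_0=0$ and $p'=\varepsilon\beta$, with any $\varepsilon>0$. A feasible point with $f\le1$ would have $w\in Y$ and $(I-J_\theta)y=-\varepsilon\beta(w)$, which is impossible. This is (c). □

## 7 Extension

**I. More equations.** Suppose we add a variable $t$ and an uncertain equation $t-c=0$. Here $c$ is a polynomial in the old variables whose values on the box lie strictly between the bounds for $t$. Let the perturbation satisfy $|p|_r\le\delta$, with $r\ge1$ and $\delta$ small. By the implicit function theorem, the new equation determines $t$ as a function of the old variables that is within $O(\delta)$ of $c$ in $C^r$. Substituting it into the old equations gives a $C^r$ perturbation of them of size $O(\delta)$.

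Thus (a) and (b) persist, with a smaller $\delta_0$. Property (c) persists because we may leave the new equation unperturbed.

Taking $c=0$ repeatedly, we obtain Theorem 2 for every $s\ge2$, with $n=s+17$, and Theorem 3 for every $s\ge11$, with $n=s+13$. In particular, for norms of order $2$, *the stable optimal value of* (P) *with a fixed number $s$ of uncertain equations is computable if and only if $s\le1$.* For even $s\ge16$, the system on a box belongs to all three classes listed in the Introduction as decidable for the supremum norm.

**II. Quadratic programs and stable solvability.** Apply I to the system (10), adding variables $t_1,\dots,t_N$ and equations of degree at most two that evaluate $f_D$ step by step. At any solution of the perturbed system we have $t_N=f_D+O(\delta)$. With the objective $t_N$, we again get $v^*\le0$ if $D$ is unsolvable and $1\le v^*<\infty$ if it is solvable. So, for norms of order $1$, *$v^*$ cannot be approximated for programs with a linear objective, uncertain quadratic equations and bounds only*. The number of variables is now part of the input.

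We may assume that the range of $t_N$ contains $[-1,1]$. Lower its upper bound to $\frac12$. A $C^1$ function on the smaller box extends to the larger one with comparable norm, so the preceding argument still applies. The new system stays solvable under all sufficiently small perturbations exactly when $D$ is unsolvable. Hence, for norms of order $1$, *stable solvability of quadratic equations on a box is undecidable*.

**III. Inequalities in place of alternatives.** The union of polytopes in Theorem 2 can be replaced by a conjunction of polynomial inequalities, as in [15]. Describe each polytope by affine inequalities $\ell\le0$. For each $\ell$, add a variable $t_\ell$ and the exact constraints

$$t_\ell\ge0,\qquad t_\ell\ge\ell^3,\qquad t_\ell(t_\ell-\ell^3)\le0.$$

These say that $t_\ell=(\ell^+)^3$. Membership in $X$ becomes the single inequality $\prod\big(\sum_\ell t_\ell\big)\le0$, with one factor for each polytope. Since $(\ell^+)^3$ is of class $C^2$, substitution turns a small $C^2$ perturbation in the new variables into a small $C^2$ perturbation in the old ones. The new system is therefore universal of order $2$.

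At a *prescribed* level of uncertainty, these inequalities need not be exact. Use the norm $|\cdot|_2$, fix a sufficiently small rational $\delta>0$, and replace each exact inequality $c\ge0$ by the uncertain inequality $c+\delta\ge0$. Every perturbation of norm at most $\delta$ retains the points with $c\ge0$, and the constant perturbation $-\delta$ retains only those points. So $v(\delta)$ cannot be approximated for one fixed system with two equations in which all constraints other than the bounds are uncertain.

## 8 Conclusion

The robust approach to polynomial optimization extends from inequalities to one uncertain equation. For two uncertain equations, under perturbations of unrestricted degree that are small together with their second derivatives, there is no general algorithm, even though the nominal problem is decidable. A robust method for equality constraints must therefore restrict the data, for instance by a constraint qualification, or restrict the perturbations, for instance to a finite-dimensional family as is usual in robust optimization [11].

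Our threshold for $v^*$ is sharp when exact constraints are allowed. When bounds are the only exact constraints, we have proved computability for $s\le1$ and uncomputability for $s\ge11$. The cases $2\le s\le10$ remain open.

## References

[1] M.F. Atiyah, N.J. Hitchin and I.M. Singer, Self-duality in four-dimensional Riemannian geometry, *Proc. Roy. Soc. London Ser. A* 362 (1978) 425–461.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, Extendability of continuous maps is undecidable, *Discrete Comput. Geom.* 51 (2014) 24–66.

[5] C. Fefferman, A. Israel and G.K. Luli, Finiteness principles for smooth selection, *Geom. Funct. Anal.* 26 (2016) 422–477.

[6] M. Filakovský and L. Vokřínek, Are two given maps homotopic? An algorithmic viewpoint, *Found. Comput. Math.* 20 (2020) 311–330.

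[7] M.K. Fort, Jr., Essential and non essential fixed points, *Amer. J. Math.* 72 (1950) 315–322.

[8] P. Franek and M. Krčál, Robust satisfiability of systems of equations, *J. ACM* 62 (2015), Article 26.

[9] P. Franek, M. Krčál and H. Wagner, Solving equations and optimization problems with uncertainty, *J. Appl. Comput. Topol.* 1 (2018) 297–330.

[10] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[11] A. Ben-Tal, L. El Ghaoui and A. Nemirovski, *Robust Optimization*, Princeton University Press, Princeton, 2009.

[12] F. Manin and S. Weinberger, Algorithmic aspects of immersibility and embeddability, arXiv:1812.09413.

[13] Yu.V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.

[14] S.M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* 13 (1976) 497–513.

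[15] H. Tuy, Polynomial optimization: a robust approach, *Pacific J. Optim.* 1 (2005) 357–373.

[16] L. Vokřínek, Decidability of the extension problem for maps into odd-dimensional spheres, *Discrete Comput. Geom.* 57 (2017) 1–11.

[17] G.W. Whitehead, *Elements of Homotopy Theory*, Springer, New York, 1978.
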